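\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Makespan $l+O(k)$ for Package-Exchange Robot Routing]{An Algorithm with Makespan $l+O(k)$ for the Package-Exchange Robot-Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic polynomial-time algorithm, park and ride (PAR), for the package-exchange robot-routing problem. On every connected graph it produces a makespan of at most $l+80k$, where $k$ is the number of robots and $l$ is the largest distance from a robot's start to its goal. Each robot travels at most $46k$ edges more than its shortest path, and the edges used in each timestep form a matching. In the worst case both bounds are optimal up to the coefficient of $k$. This improves Drain's makespans of $O(\mathrm{SIC}+k^2)$ and $O(\mathrm{diam}\cdot\log k+k)$, where SIC is the sum of the start-to-goal distances, and attains the bound $O(k+l)$ that he left open.
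\end{abstract}
\maketitle

\section{Statement of the Problem}
Robots $1,\dots,k$ stand on distinct start nodes $s_1,\dots,s_k$ of a finite, connected, undirected graph $G$ with $n$ nodes. They have distinct goal nodes $g_1,\dots,g_k$, and a start may also be a goal. In timestep $t$, which leads from time $t-1$ to time $t$, every robot waits or moves along an edge. A node never holds two robots at the same time, but two robots may cross an edge in opposite directions. The package-exchange robot-routing problem (PERR) asks for a plan that has all robots on their goals simultaneously. The first time at which this happens is the \emph{makespan}. A robot that reaches its goal remains on the graph, and may have to move again to let others through.

We write $d_i=d(s_i,g_i)$, $l=\max_i d_i$ and $\mathrm{SIC}=\sum_i d_i$. Every plan has makespan at least $l$ and makes at least SIC moves. The number of edges of a path $P$ is $|P|$.

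A \emph{matching plan} is a plan in which the edges crossed in each timestep form a matching. Each timestep of such a plan exchanges the contents of some disjoint pairs of adjacent nodes. Our algorithm only needs plans of this kind.

\section{Applications and Earlier Work}
PERR models delivery by robots that can hand packages to their neighbors. It was introduced in (Ma et al.\ 2016), where it is shown to be always solvable and NP-hard to approximate within any factor below $4/3$. Matching plans are also used to route qubits with parallel swap gates.

Our starting point is (Drain 2018), which analyzes two algorithms. Restriction to individual paths (RIP) has makespan $O(\mathrm{SIC}+k^2)$. Bubbletree works inside a subtree of $G$ and has makespans $O(n)$ and $O(\mathrm{diam}\cdot\log k+k)$. Drain raises the possibility of an $O(k+l)$ makespan and leaves it open even for trees. He also shows that on general graphs no algorithm confined to a forest can achieve it.

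Linear bounds are known in terms of the size or the diameter of the graph. A matching plan of makespan at most $3n$ always exists (Alon et al.\ 1994), and (Zhang 1999) lowers this to $3n/2+O(\log n)$. One can also gather the robots on a small subtree, permute them there, and scatter them again (Bapat et al.\ 2021). This takes $O(\mathrm{diam}+k)$ matchings when every node has spare storage (Devulapalli et al.\ 2022). The same bound follows for PERR if the gathering is done with the algorithm for unlabeled robots in (Yu and LaValle 2012). But the diameter can be arbitrarily large compared with $k+l$.

Bounds of the form $l+O(k)$ are known in models where resting packets do not block nodes. With unbounded queues, packets on shortest paths can be delivered in $l+k-1$ steps (Mansour and Patt-Shamir 1993; Cidon et al.\ 1995). On trees, $l+2(k-1)$ matchings suffice if packets are consumed at their destinations (Pantziou et al.\ 1996).

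The park and ride (PAR) algorithm obtains such a bound for PERR itself, on all connected graphs. Theorem~\ref{main} gives makespan at most $l+80k$, with at most $d_i+46k$ moves by robot $i$. In particular, the makespan is within $80k$ of optimal, and so within a factor $1+o(1)$ of optimal when $k=o(l)$. Section~\ref{lower} shows that terms linear in $k$ are unavoidable.

Several ingredients come from earlier work. Greedily chosen departure times are used in direct routing (Busch et al.\ 2004). Opening edges on alternate timesteps is the idea of odd-even transposition sort (Habermann 1972). We grow connected sets around an independent set as in (Duchet and Meyniel 1982). Choosing shortest paths that meet in subpaths is standard; see (Bentert et al.\ 2026) for a recent use with agents that vanish at their goals. Our contribution is a way to combine these so that robots pass oncoming and resting robots with a total delay of only $O(k)$ each.

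\section{Park and Ride (PAR) Algorithm}
PAR has three phases. First the robots spread out to nearby, pairwise nonadjacent nodes called bays. Then each robot rides along a shortest path to a second bay near its goal. Finally the robots move from these bays to their goals. Because bays are nonadjacent, a parked robot has room to step aside for a passing one. We describe the rules here and show in the next section that they are well defined.

The first and last phases use the only outside result that the main theorem needs.

\begin{theorem}[Alon et al.\ 1994]\label{acg}
Let every node of a connected graph with $N$ nodes hold one pebble. Any permutation of the pebbles can be carried out by a matching plan of makespan at most $3N$, and such a plan can be found in polynomial time.
\end{theorem}

Putting dummy pebbles on the empty nodes gives the same bound for any number of robots.

\subsection{Choosing the Bays}
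For a set $K$ of nodes, let $\nu(K)=|\{i:s_i\in K\}|+|\{i:g_i\in K\}|$. PAR maintains two sets of nodes $B\subseteq U$.

\begin{definition}[lot, bay]
The node sets of the components of the induced subgraph $G[U]$ are \emph{lots}, and the nodes of $B$ are \emph{bays}. A lot $K$ is \emph{short} if $|B\cap K|<\nu(K)$.
\end{definition}

Initially $U$ consists of all starts and goals, and $B$ has one node from each lot. While there are at least two lots and some lot $K$ is short, we \emph{grow} $K$ as follows. Pick a node $w$ at distance exactly $2$ in $G$ from the set $B\cap K$, and a node $v$ adjacent both to $w$ and to a node of $B\cap K$. Add $v$ and $w$ to $U$. If $w$ is neither a bay nor adjacent to a bay, add it to $B$.

If only one lot is left at the end, we solve the whole instance inside it by Theorem~\ref{acg}. Otherwise every lot $K$ will have exactly $\nu(K)$ bays. We then give robot $i$ a bay $a_i$ in the lot of $s_i$ and a bay $b_i$ in the lot of $g_i$, with all $2k$ bays distinct.

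\subsection{The Timetable}\label{timetable}
\begin{definition}[consistent paths]
A family of paths is \emph{consistent} if any two that share a node intersect in a single subpath, possibly of length zero.
\end{definition}

We choose consistent shortest paths $P_i$ from $a_i$ to $b_i$. To do so, give the $j$th edge of $G$ weight $1+2^{-j}$ for $j=1,2,\dots$. Lightest paths are then unique, and they are shortest paths of the unweighted graph. If $v$ and $w$ are the first and last nodes of one lightest path that lie on another, uniqueness makes the two paths coincide between $v$ and $w$.

\begin{definition}[color]
The \emph{owner} of an edge $e$ of $P_1\cup\dots\cup P_k$ is the least $j$ with $e\in P_j$. If $e$ is the $r$th edge of its owner's path, its \emph{color} is $c(e)=r\bmod 2$.
\end{definition}

The timetable opens an edge $e$ in the timesteps of parity $c(e)$. Let $P_i=v_0,\dots,v_q$, and let $\delta_i\geq0$ be an integer, the \emph{delay} of robot $i$. Define $T_i(v_1)$ to be the least integer greater than $2\delta_i$ with parity $c(v_0v_1)$. For $1\leq r<q$, define $T_i(v_{r+1})$ to be the least integer greater than $T_i(v_r)$ with parity $c(v_rv_{r+1})$. Robot $i$ is due to enter $v_r$ in timestep $T_i(v_r)$, so its consecutive crossings are due one or two timesteps apart. We also put $T_i(v_0)=T_i(v_1)$, the timestep of departure.

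\begin{definition}[opposed]
Two robots are \emph{opposed at $v$} if $v$ is interior to both of their paths and each enters $v$ along the edge by which the other leaves.
\end{definition}

We require the following of all distinct robots $i,j$ and all nodes $v\in P_i\cap P_j$:
\begin{equation}\label{sep}
\text{if $i$ and $j$ are not opposed at $v$, then } |T_i(v)-T_j(v)|\geq9.
\end{equation}
For $i=1,\dots,k$ in turn, PAR takes the least $\delta_i$ for which \eqref{sep} holds with every $j<i$.

\subsection{Repairing and Yielding}\label{rules}
Two kinds of collision remain. Opposed robots can be due at a node together, and a path can run through the bay of a parked robot.

\begin{definition}[clash, repair]
Robots $i$ and $j$ \emph{clash at $v$} if they are opposed at $v$ and $T_i(v)=T_j(v)$. Call this timestep $t$. Their two edges at $v$ then have the same color, so on either edge one robot is due to cross in timestep $t$ and the other in timestep $t+2$. To \emph{repair} the clash, pick one of the two edges and let both robots cross it in timestep $t+1$ instead.
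\end{definition}

PAR repairs every clash of the original timetable. The numbers $T_i(v)$ always refer to that original timetable. From now on, a \emph{crossing} means the scheduled passage of a robot over an edge of its own path, after the repairs. It is a \emph{happy swap}, in Drain's terminology, if another robot has a crossing of the same edge in the opposite direction in the same timestep. Otherwise it is \emph{solo}. Repaired crossings are happy swaps, so \emph{every solo crossing takes place when it was originally due}.

Robot $z$ is \emph{parked} at $a_z$ in the timesteps before its first crossing, and at $b_z$ in the timesteps after its last. A parked robot moves only by the following rule, and these moves do not count as crossings.

\begin{definition}[yield]\label{yielddef}
Suppose that $z$ is parked at $p$ in timestep $\alpha$, and that in this timestep another robot $i$ makes a solo crossing from $u$ to $p$. Let $\beta$ be the timestep in which $i$ leaves $p$. Define $\omega$ as follows.
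\begin{enumerate}
\item[(a)] If $i$ leaves $p$ by a solo crossing, then $\omega=\beta+1$.
\item[(b)] If $i$ leaves $p$ by a happy swap with $j$, then $\omega$ is the timestep in which $j$ leaves $p$.
\end{enumerate}
Robot $z$ \emph{yields} by moving to $u$ in timestep $\alpha$, waiting there, and returning to $p$ in timestep $\omega$.
\end{definition}

The crossings and yields together form the \emph{ride}.

\begin{algorithm}[!htbp]
\small
\caption{PAR}
$U\gets$ all starts and goals\;
$B\gets$ one node of each lot\;
\While{there are at least two lots and some lot is short}{grow a short lot\;}
\eIf{there is only one lot}{move all robots to their goals inside it by Theorem~\ref{acg}\;}{
assign the bays $a_i,b_i$\;
choose consistent shortest paths $P_i$ and color their edges\;
\For{$i=1,\dots,k$}{$\delta_i\gets$ the least delay satisfying \eqref{sep} with all $j<i$\;}
repair all clashes and add all yields\;
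in all lots in parallel, move each robot from $s_i$ to $a_i$ by Theorem~\ref{acg}\;
carry out the ride\;
in all lots in parallel, move each robot from $b_i$ to $g_i$ by Theorem~\ref{acg}\;
}
\end{algorithm}

\section{Proofs of Completeness and $l+80k$ Makespan for PAR}
We begin by showing that the lots stay small.

\begin{lemma}\label{lots}
The growth process is well defined and stops after fewer than $2k$ rounds. At the end, the bays are pairwise nonadjacent and every lot $K$ has $|K|\leq3\nu(K)-2$. In particular $|U|<6k$. Either there is only one lot, or every lot $K$ has exactly $\nu(K)$ bays.
\end{lemma}
\begin{proof}
The initial bays lie in different components of $G[U]$, so they are nonadjacent. The rule for adding a bay preserves this. We claim that every lot always satisfies
\begin{equation}\label{inv}
1\leq|B\cap K|\leq\nu(K)\qquad\text{and}\qquad |K|\leq\nu(K)+2|B\cap K|-2.
\end{equation}
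This holds initially, when $|B\cap K|=1$ and $|K|\leq\nu(K)$.

Consider a round that grows $K$. A node of another lot is at distance at least $2$ from $B\cap K$. Since $G$ is connected, suitable $v$ and $w$ exist. The new lot $K'$ is the union of $K$, $\{v,w\}$ and some number $q\geq0$ of other lots, and the remaining lots do not change. Let $\varepsilon\in\{0,1\}$ be the number of bays added, and let $B'$ be the new set of bays. If $\varepsilon=0$, then $w$ is within distance $1$ of a bay. That bay is not in $K$, so $q\geq1$. Thus $q+\varepsilon\geq1$ in either case.

All starts and goals were already in $U$, so $\nu(K')$ is the sum of $\nu$ over the $q+1$ merged lots. As $K$ was short, $|B'\cap K'|\leq\nu(K')$. Summing \eqref{inv} over the merged lots gives
\begin{align*}
|K'|&\leq\nu(K')+2(|B'\cap K'|-\varepsilon)-2(q+1)+2\\
&\leq\nu(K')+2|B'\cap K'|-2.
\end{align*}
This proves the claim.

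The number of bays minus the number of lots starts at $0$, rises by $q+\varepsilon\geq1$ in each round, and stays below $2k$. This bounds the number of rounds. The other assertions follow from \eqref{inv}, the stopping rule and $\nu(U)=2k$.
\end{proof}

The first and last phases therefore take $O(k)$ timesteps, and it remains to analyze the ride.

\begin{lemma}[Main Ride Lemma]\label{ride}
Let the bays $a_1,b_1,\dots,a_k,b_k$ be any $2k$ distinct, pairwise nonadjacent nodes. Let $P_i$ be a path from $a_i$ to $b_i$. Suppose that these paths are consistent and that each shares nodes with at most $\Delta$ others. Then the ride is a matching plan that takes every robot $i$ from $a_i$ to $b_i$ within $\max_j|P_j|+38\Delta+1$ timesteps. Robot $i$ makes at most $|P_i|+4\Delta$ moves.
\end{lemma}

We keep these hypotheses through the next four lemmas. The first bounds the length of the timetable.

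\begin{lemma}\label{delay}
Every robot $i$ has $\delta_i\leq18\Delta$ and $T_i(b_i)\leq|P_i|+38\Delta+1$.
\end{lemma}
\begin{proof}
Fix $j<i$ such that $P_j$ meets $P_i$, and let $w_0,\dots,w_q$ be the common subpath in the order of $P_i$. On this subpath
\[
T_i(v)-T_j(v)=2\delta_i+\theta(v),
\]
where $\theta(v)$ does not depend on $\delta_i$. We claim that $\theta$ takes at most two values on the nodes where $i$ and $j$ are not opposed. If $q=0$, or if the robots traverse the subpath in opposite directions, the only such nodes are $w_0$ and $w_q$. Otherwise they traverse it in the same direction. For $1\leq r<q$, the time from entering $w_r$ to entering $w_{r+1}$ is determined by the colors of two common edges, so it is the same for both robots. Hence $\theta$ is constant on $w_1,\dots,w_q$, which proves the claim.

For a fixed $\theta$, at most $9$ integers $\delta$ satisfy $|2\delta+\theta|\leq8$. So $j$ excludes at most $18$ delays, and one of $0,\dots,18\Delta$ is not excluded by any robot.

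Call an interior node $v$ of $P_i$ \emph{slow} if its two edges on $P_i$ have the same color. These edges have different owners, because consecutive edges with a common owner have different colors. Let the owners be $j<j'\leq i$. Then $P_j$ contains one of the two edges and not the other, so $v$ is an end of $P_i\cap P_j$. It follows that $P_i$ has at most $2\Delta$ slow nodes. The timetable allots two timesteps to a slow node and one to any other interior node. Therefore
\[
T_i(b_i)\leq(2\delta_i+2)+(|P_i|-1)+2\Delta\leq|P_i|+38\Delta+1.\qedhere
\]
\end{proof}

Next we show that repairs do not interfere with one another.

\begin{definition}[partners]
Distinct robots $i$ and $j$ whose paths contain $v$ are \emph{partners at $v$} if $|T_i(v)-T_j(v)|\leq4$.
\end{definition}

By \eqref{sep}, partners at $v$ are opposed at $v$. In particular a robot has no partner at either of its own bays. Moreover, \emph{a robot has at most one partner at each node}. Two partners of the same robot would enter the node along the same edge, so they would not be opposed to each other. Yet their times there would differ by at most $8$, contrary to \eqref{sep}.

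\begin{lemma}\label{repair}
For each robot $i$ and each node $v$ of $P_i$, at most one repair changes a crossing of $i$ on an edge at $v$. The other robot in such a repair is the partner of $i$ at $v$. Consequently each crossing is shifted by at most one timestep, and the crossings of each robot still occur in order, in distinct timesteps.
\end{lemma}
\begin{proof}
Suppose a clash at $u$ in timestep $t$ is repaired on the edge $uw$. The two robots are partners at $u$. The one going from $u$ to $w$ has $T(w)=t+2$, and the other has $t-2\leq T(w)\leq t$. So they are also partners at $w$. Thus any repair of a crossing of $i$ on an edge at $v$ involves the unique partner of $i$ at $v$.

Two robots $i,j$ clash at most once. Indeed, if they clash, they traverse their common subpath in opposite directions, and $T_i-T_j$ is strictly monotone on the interior of that subpath. This proves the first two assertions.

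So no crossing is repaired twice, and no two consecutive crossings of a robot are both repaired. For either robot, the repair above reduces the time spent at $u$ from two timesteps to one, and increases the time spent at $w$ by one. The crossings therefore stay in order.
\end{proof}

\begin{definition}[stay]
The \emph{stay} of robot $i$ at an interior node of $P_i$ is the interval of timesteps from its entering crossing to its leaving crossing, inclusive. Its stays at $a_i$ and $b_i$ are the single timesteps of its first and last crossings.
\end{definition}

\begin{lemma}\label{stay}
If the stays of two robots at a node $v$ intersect, then the robots are partners at $v$, and the stays share exactly one timestep. In that timestep one robot leaves $v$ and the other enters it, by a happy swap with each other.
\end{lemma}
\begin{proof}
By Lemma~\ref{repair}, the stay of $i$ at $v$ lies in $[T_i(v)-1,T_i(v)+3]$. So robots that are not partners at $v$ have disjoint stays there.

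Let $i$ and $j$ be partners at $v$. If a crossing of either one on an edge at $v$ was repaired, then by Lemma~\ref{repair} they cross that edge together in opposite directions. One stay ends in that timestep and the other begins, as required.

Otherwise both stays are as in the timetable, and the robots do not clash at $v$. Say $T_i(v)<T_j(v)$. Robot $j$ enters along the edge $e$ by which $i$ leaves. Now $i$ leaves in the first timestep after $T_i(v)$ that has parity $c(e)$, and $T_j(v)$ has this parity too. So $j$ enters either after $i$ has left or by a happy swap with $i$.
\end{proof}

In particular, the two robots of a happy swap are partners at both ends of its edge, so both ends are interior to both paths. The first and last crossings of a robot $i$ are therefore solo, and occur in timesteps $T_i(a_i)$ and $T_i(b_i)$.

The last lemma says that a yielding robot is left undisturbed.

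\begin{lemma}\label{yield}
Consider a yield, in the notation of Definition~\ref{yielddef}. Then $\omega\leq\alpha+6$, and $z$ remains parked at $p$ through timestep $\omega$. In timesteps $\alpha+1,\dots,\omega$, the only crossings of edges at $u$ or $p$ are the following:
\begin{itemize}
\item robot $i$ leaves $p$ in timestep $\beta$;
\item in case \textup{(b)}, robot $j$ enters $p$ in timestep $\beta$ and goes from $p$ to $u$ in timestep $\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Robot $i$ enters $p$ by a solo crossing, so $T_i(p)=\alpha$. We first treat the edges at $p$.

In case (a), we have $\beta\leq\alpha+2$, and by Lemma~\ref{stay} no other stay at $p$ meets $[\alpha,\beta]$. Suppose that the stay of a robot $h$ at $p$ begins in timestep $\beta+1$. Its crossing in that timestep is solo, since in a happy swap the robot leaving $p$ would have a stay containing both $\beta$ and $\beta+1$. So $T_h(p)=\beta+1\leq\alpha+3$, and $h$ is the partner of $i$ at $p$. Hence $h$ enters along the edge by which $i$ left. This edge then has solo crossings in timesteps $\beta$ and $\beta+1$, which is impossible because both timesteps must have the parity of its color.

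In case (b), robot $j$ is the partner of $i$ at $p$. So $T_j(p)\leq\alpha+4$, and $j$ leaves along $pu$. This crossing is solo: a happy swap could only be with its unique partner $i$, which crossed that edge earlier. Thus $\omega\leq T_j(p)+2\leq\alpha+6$. The stays of $i$ and $j$ at $p$ cover $[\alpha,\omega]$, and neither robot has another partner there. By Lemma~\ref{stay}, no third stay at $p$ meets this interval.

In both cases $\omega\leq\alpha+6$, and the crossings at $p$ are as stated. Robots $z$ and $i$ are not opposed at $p$, so $|T_z(p)-\alpha|\geq9$. Hence $z$ remains parked through timestep $\omega$.

Now consider $u$. It is adjacent to a bay, so it is not a bay and is interior to every path through it. Robot $i$ leaves $u$ by a solo crossing in timestep $\alpha$, so no other stay at $u$ contains $\alpha$. Suppose that an edge at $u$ has a crossing in $[\alpha+1,\omega]$, and let $\gamma$ be the first timestep of such a crossing. No robot can leave $u$ by a crossing in timestep $\gamma$, for its stay would contain $\alpha$. So any robot $h$ with a crossing at $u$ in that timestep enters $u$ solo, and $T_h(u)=\gamma$. Since $\alpha-2\leq T_i(u)<\alpha$,
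\[
0<T_h(u)-T_i(u)\leq8.
\]
By \eqref{sep}, robots $h$ and $i$ are opposed at $u$, so $h$ comes from $p$. By what we proved about $p$, we are in case (b), with $h=j$ and $\gamma=\omega$.
\end{proof}

\begin{proof}[Proof of the Main Ride Lemma]
By Lemma~\ref{yield}, a robot finishes each yield before it begins another or departs. So its motion is well defined. At any time it is in one of three states. It is \emph{en route} if it has made its first crossing but not its last. It is \emph{aside} if it stands on the node $u$ of a yield, which happens at times $\alpha,\dots,\omega-1$. Otherwise it is \emph{home}, on one of its own bays. We check that no two robots share a node at a time $t$.
\begin{enumerate}
\item Two robots en route on the same node would have stays that both contain $t$ and $t+1$. This contradicts Lemma~\ref{stay}.
\item A robot at home cannot share a node with one that is home or aside. The bays are distinct, and a robot that is aside is not on a bay.
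\item Suppose $z$ is aside on $u$. In timestep $\alpha$ the only crossing at $u$ is the solo departure of $i$. By Lemma~\ref{yield} there is no further crossing at $u$ before timestep $\omega$. So no robot is en route on $u$ at times $\alpha,\dots,\omega-1$, and no other yield onto $u$ begins in timesteps $\alpha,\dots,\omega-1$. Applying this to the earlier of two yields shows that two robots are never aside on the same node.
\item Suppose a robot is en route on $p$ while $z$ is home on $p$. Trace the happy swaps at $p$ backwards from the stay of the first robot until reaching a solo crossing into $p$, in some timestep $\alpha\leq t$. Then $p$ holds a robot en route at all times $\alpha,\dots,t$, and the stays of these robots cover $[\alpha,t+1]$. Since $z$ has no partner at $p$, Lemma~\ref{stay} puts $T_z(p)$ outside this interval. So $z$ was parked at $p$ in timestep $\alpha$ and began a yield then. By Lemma~\ref{yield}, no robot is en route on $p$ at the time $\omega$ when that yield ends. Hence $t<\omega$ and $z$ is aside, a contradiction.
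\end{enumerate}

By Lemma~\ref{stay}, the edges that carry crossings in one timestep form a matching. A yielding robot moves along one of these edges, except when it returns in case (a). By Lemma~\ref{yield}, the edge $up$ of such a return is disjoint from all edges that carry crossings in that timestep. Two simultaneous returns have different bays $p$ and, by (3), different non-bay nodes $u$. So the ride is a matching plan.

In case (b), a yield ends together with a crossing. In case (a), robot $i$ moves to a non-bay node in timestep $\beta$, so it has another crossing in timestep $\omega=\beta+1$ or later. Thus the ride ends by timestep $\max_jT_j(b_j)$, and Lemma~\ref{delay} gives the bound on its length.

Finally, each of the two bays of a robot lies on at most $\Delta$ other paths. Each of those paths causes at most one yield at that bay, and a yield costs two moves. So yields add at most $4\Delta$ moves per robot.
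\end{proof}

The theorem follows by adding up the three phases.

\begin{theorem}\label{main}
For every PERR instance on a connected graph, PAR finds in polynomial time a matching plan of makespan at most $l+80k$. In this plan robot $i$ makes at most $d_i+46k$ moves, so the total number of moves is at most $\mathrm{SIC}+46k^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lots}, $|U|<6k$. If there is only one lot, Theorem~\ref{acg} solves the instance in at most $18k$ timesteps, and both bounds hold.

Otherwise, the lots are disjoint and connected, and no robot has to change lots in the first or last phase. So each of these phases takes at most $18k$ timesteps. If $s_i$ and $g_i$ lie in the same lot, then $|P_i|<|U|$. If they lie in different lots $K$ and $K'$, then
\[
|P_i|\leq d(a_i,s_i)+d_i+d(g_i,b_i)\leq|K|+d_i+|K'|.
\]
In either case $|P_i|\leq d_i+6k$. Applying Lemma~\ref{ride} with $\Delta=k-1$ bounds the makespan by
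\[
18k+\bigl(l+6k+38(k-1)+1\bigr)+18k\leq l+80k.
\]
Robot $i$ makes at most $18k+(d_i+6k+4k)+18k=d_i+46k$ moves.

As for the running time, there are fewer than $2k$ growth rounds and $k$ lightest-path computations, with weights of polynomial bit length. At most $18k$ delays are tested for each robot. The repairs and yields are read off from a timetable with at most $kn$ entries.
\end{proof}

\section{Lower Bounds}\label{lower}
Two elementary bottleneck examples show that the additive terms in Theorem~\ref{main} have the right order, even on trees.

\begin{proposition}\label{spider}
For all $k\geq1$ and $l\geq2$ there is an instance on a tree, with $k$ robots and every $d_i=l$, in which every plan has makespan at least $l+k-1$. Every matching plan for it has makespan at least $l+2(k-1)$.
\end{proposition}
\begin{proof}
Attach to a center $o$ the leaves $s_1,\dots,s_k$ and $k$ paths of length $l-1$ ending in $g_1,\dots,g_k$. The robots first reach $o$ at distinct positive times. The last does so at time $k$ or later, and then has $l-1$ edges to go.

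In a matching plan, consider for each robot the timesteps in which it first crosses each of the two edges at $o$ on its path. These $2k$ edges are distinct and share $o$, so the $2k$ timesteps are distinct. The last is at least $2k$, and the robot concerned then has at least $l-2$ edges to go.
\end{proof}

So for $k,l\geq2$, the worst optimal makespan over all instances with these parameters is $l+\Theta(k)$.

\begin{proposition}
For every $k\geq2$ there is an instance on a path in which every plan makes at least $\mathrm{SIC}+2\lfloor k^2/4\rfloor$ moves, and some robot $i$ makes at least $d_i+k$ moves.
\end{proposition}
\begin{proof}
Let $\lfloor k/2\rfloor$ robots start on their goals. Let the other $\lceil k/2\rceil$ start to the left of all of these and have goals to the right of all of them. Two robots on a path change order only by swapping with each other. So each robot of the first kind moves left at least $\lceil k/2\rceil$ times, and it moves right equally often. These moves are all in addition to SIC.
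\end{proof}

\section{Optimizations}
\subsection{Routing Inside the Lots}
The factor $3$ in Theorem~\ref{acg} accounts for $36k$ of the $80k$ timesteps. Using instead the bound of $3N/2+O(\log N)$ matchings for an $N$-node tree (Zhang 1999) gives a makespan of $l+62k+O(\log k)$.

If the $2k$ starts and goals are already distinct and pairwise nonadjacent, they can serve as the bays. Lemma~\ref{ride} then gives makespan at most $l+38\Delta+1$, where each of the chosen shortest paths meets at most $\Delta$ others.

\subsection{Counting Only Nearby Robots}
On a large map, $k$ can be replaced by local quantities without changing the algorithm. Call a set $K$ of nodes \emph{crowded} if $G[K]$ is connected and $|K|<3\nu(K)$. Let $m$ be the largest size of a crowded set, so that $m<6k$, and put
\[
R_i=\{v: d(s_i,v)+d(v,g_i)\leq d_i+4m\}.
\]

\begin{proposition}
If each $R_i$ meets $R_j$ for at most $\Delta$ indices $j\neq i$, then PAR produces a makespan of at most $l+8m+38\Delta$.
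\end{proposition}
\begin{proof}
Every lot is crowded by Lemma~\ref{lots}, so each use of Theorem~\ref{acg} takes at most $3m$ timesteps. This settles the case of one lot. Otherwise $d(s_i,a_i)$ and $d(b_i,g_i)$ are at most $m-1$, so $|P_i|\leq d_i+2(m-1)$. A node $v$ of $P_i$ satisfies $d(s_i,v)+d(v,g_i)\leq|P_i|+2(m-1)$, and hence lies in $R_i$. Thus each path meets at most $\Delta$ others. By Lemma~\ref{ride}, the makespan is at most $6m+l+2(m-1)+38\Delta+1$.
\end{proof}

\section{Comparison with RIP and Bubbletree}
Since $l\leq\mathrm{SIC}$, $l\leq\mathrm{diam}$ and $l+k<2n$, Theorem~\ref{main} implies each of the asymptotic bounds $O(\mathrm{SIC}+k^2)$, $O(n)$ and $O(\mathrm{diam}+k)$. When the distances $d_i$ are within a constant factor of one another, RIP's bound has order $k(l+k)$, and PAR saves a factor of order $k$. The quantity $\mathrm{SIC}+O(k^2)$ now bounds the total number of moves of a plan that finishes in time $l+O(k)$.

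PAR also avoids Drain's obstruction for algorithms confined to a forest. It uses spanning trees only inside the lots, where a detour costs $O(k)$, and the ride follows shortest paths of $G$ itself.

These comparisons are asymptotic. For small $k$, the explicit bound $\mathrm{SIC}+k^2$ can be less than $l+80k$, and so can $3n$ on densely occupied graphs. We have not implemented PAR.

\section{Discussion}
We have not tried to minimize the constant $80$. The best possible coefficient of $k$ is at least $1$ for general plans and at least $2$ for matching plans, by Proposition~\ref{spider}. We do not know whether every instance has a matching plan of makespan $l+2(k-1)$, which would match that example exactly. PAR pays separately for spreading out, for delaying departures and for regrouping, so such a bound would probably require these phases to overlap.

Drain's question was raised partly for variants of RIP, which keeps every robot on a shortest path to its own goal and resolves conflicts as they arise. Theorem~\ref{main} shows that a makespan of $O(k+l)$ is attainable in polynomial time, but it uses detours and a timetable computed in advance. Whether a rule as simple as RIP can attain it remains open.

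\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
N. Alon, F. R. K. Chung and R. L. Graham (1994). Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.} 7, 513--530.

A. Bapat, A. M. Childs, A. V. Gorshkov, S. King, E. Schoute and H. Shastri (2021). Quantum routing with fast reversals. arXiv:2103.03264.

M. Bentert, E. Eiben, F. V. Fomin and P. A. Golovach (2026). Routing multiple agents below the sum of distances. arXiv:2609.18802.

C. Busch, M. Magdon-Ismail, M. Mavronicolas and P. Spirakis (2004). Direct routing: algorithms and complexity. \emph{Proc. ESA}.

I. Cidon, S. Kutten, Y. Mansour and D. Peleg (1995). Greedy packet scheduling. \emph{SIAM J. Comput.} 24.

D. Devulapalli, E. Schoute, A. Bapat, A. M. Childs and A. V. Gorshkov (2022). Quantum routing with teleportation. arXiv:2204.04185.

J. Drain (2018). Two algorithms for the package-exchange robot-routing problem. arXiv:1812.10215.

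P. Duchet and H. Meyniel (1982). On Hadwiger's number and the stability number. \emph{Ann. Discrete Math.} 13.

A. N. Habermann (1972). Parallel neighbor-sort (or the glory of the induction principle). Technical Report AD-759 248.

H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar and S. Koenig (2016). Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. \emph{Proc. AAAI}.

Y. Mansour and B. Patt-Shamir (1993). Greedy packet scheduling on shortest paths. \emph{J. Algorithms} 14.

G. Pantziou, A. Roberts and A. Symvonis (1996). Dynamic tree routing under the ``matching with consumption'' model. \emph{Proc. ISAAC}, LNCS 1178.

J. Yu and S. M. LaValle (2012). Distance optimal formation control on graphs with a tight convergence time guarantee. \emph{Proc. IEEE CDC}.

L. Zhang (1999). Optimal bounds for matching routing on trees. \emph{SIAM J. Discrete Math.} 12.
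\par}

\end{document}
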